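# Error rebounds of self-adaptive inertial algorithms for split null point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wang proved strong convergence of an inertial viscosity algorithm whose stepsize does not use the norm of the linear operator $A$. We show what this freedom costs, already for a constant contraction and without fixed point constraints. Fix the anchor weights, and take any convergent deterministic rule that computes each positive stepsize from finitely many inner products of Krylov vectors. On suitable diagonal linear systems, the error falls almost to zero and regains almost its initial size, as many times as we please. For the stepsize of Chen and Wang this happens with $\|A\|=1$, so their algorithm has no uniform rate of metastability. Capping the stepsizes restores a rate, which depends on a bound for $\|A\|$. For split feasibility with harmonic anchor weights and quadratically decaying inertial steps, the worst-case squared oscillation under a constant cap $\bar\gamma$ has exact order $\log(\bar\gamma\|A\|^2)$. With these parameters and no cap, the number of rebounds of size $\varepsilon$ on a single planar problem can grow arbitrarily fast as $\varepsilon\to0$.

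**Keywords.** Lower bound; Metastability; Self-adaptive stepsize; Split feasibility problem; Split null point problem.

**2020 Mathematics Subject Classification.** 47J25, 47H09, 90C25.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and $A:H_1\to H_2$ a bounded linear operator. We write $P_C$ for the projection onto a closed convex set $C$, $N_C$ for its normal cone, and $J_\lambda^B=(I+\lambda B)^{-1}$ for the resolvent of a maximal monotone operator $B$. Given such operators $B_1$ on $H_1$ and $B_2$ on $H_2$, the split null point problem asks for a point of
$$\Gamma=\{x\in H_1:\ 0\in B_1x,\ 0\in B_2Ax\}.$$
We assume $\Gamma\ne\emptyset$, fix an anchor $u\in H_1$, and put $x^*=P_\Gamma u$.

Byrne et al. [1] solved this problem by the Halpern iteration
$$x_{n+1}=\vartheta_nu+(1-\vartheta_n)J_\lambda^{B_1}\big(x_n-\gamma A^*(I-J_\lambda^{B_2})Ax_n\big),\qquad 0<\gamma<2/\|A\|^2.\tag{1.1}$$
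Iterations of this kind have no computable rate of convergence in general [2]. The standard substitute is a rate of metastability (Definition 2.1). Kohlenbach [3] obtained such rates for Halpern's iteration, and Körnlein [4] and Kohlenbach and Pinto [5] obtained them for viscosity methods. Their rates are uniform in the nonexpansive mapping. For (1.1) with the usual weights, they are therefore independent of $A$, $B_1$, $B_2$ and the dimension.

To avoid computing $\|A\|$, López et al. [6] used a stepsize of Polyak type [7] for split feasibility, and Suantai and Jailoka [8] used it for split null points. Chen and Wang [9, Theorem 3.1] combined it with inertia, a contraction $f$, and two infinite families of mappings. When $f\equiv u$ and both families consist of identity mappings, their algorithm reads, for $n\ge2$,
$$\begin{cases}v_n=x_n+\theta_n(x_n-x_{n-1}),\qquad r_n=(I-J_{\lambda_n}^{B_2})Av_n,\\ y_n=J_{\lambda_n}^{B_1}(v_n-\gamma_nA^*r_n),\\ x_{n+1}=\vartheta_nu+(1-\vartheta_n)y_n,\end{cases}\tag{1.2}$$
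with
$$\gamma_n=\xi_n\frac{\|r_n\|^2}{\|A^*r_n\|^2}\quad\text{if }r_n\ne0,\qquad\gamma_n=1\quad\text{otherwise}.\tag{1.3}$$
Here $\theta_n=\min\{\tau_n/\|x_n-x_{n-1}\|,\ (n-1)/(n+\theta-1)\}$ with $\theta\ge3$, and the first entry is omitted if $x_n=x_{n-1}$. The parameters are fixed in advance and satisfy
$$\vartheta_n\in(0,1),\quad\vartheta_n\to0,\quad\sum\vartheta_n=\infty,\quad0\le\tau_n=o(\vartheta_n),\quad\inf\lambda_n>0,\quad0<a\le\xi_n\le b<2.\tag{1.4}$$
We assume (1.4) throughout, with $a\le1$. Chen and Wang prove that $x_n\to x^*$.

We ask whether their theorem can be given the uniform quantitative form that (1.1) enjoys. Theorem 3.1 shows that it cannot. It also shows that no other rule based on Krylov inner products gives a rate independent of $\|A\|$. Theorem 3.2 shows that capping (1.3) gives a rate that depends on the operators only through a bound for $\|A\|$. Section 4 treats split feasibility, where we construct a planar example and find the exact order of the loss. The counterexamples are instances of [9, Theorem 3.1]. The positive results concern the special case (1.2).

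Several of our tools are borrowed. The use of spectral measures and polynomials in lower bounds follows Nemirovsky [10]. Changing a problem while preserving a finite transcript is standard; see [11] for a recent use against parameter-free methods. That an anchor can overpower small prescribed steps is quantified in [12]. Building convex data around a chosen orbit is in the spirit of Bolte and Pauwels [13]. Theorem 3.2 uses the approximate projection argument of [3], and our oscillation sums are modelled on those of ergodic theory [14]. To our knowledge, the rebound theorems and the sharp logarithmic bound are new.

## 2. Preliminaries

We call the data *normalized* if $\|u-x^*\|\le1$ and $\|x_2-x^*\|\le1$. For an orbit $\{x_n\}$, put
$$\operatorname{osc}[m,n]=\max\{\|x_i-x_j\|:\ m\le i,j\le n\}.$$

**Definition 2.1.** A *uniform rate of metastability* for a class of orbits is a function $\Phi$ with the following property. For every $\varepsilon>0$ and every $F:\mathbb N\to\mathbb N$ with $F(n)\ge n$, each orbit in the class has an index $n\le\Phi(\varepsilon,F)$ with $\operatorname{osc}[n,F(n)]\le\varepsilon$.

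A single sequence has such a rate exactly when it is Cauchy. The content of the definition is the uniformity.

**Definition 2.2.** An orbit has $k$ *rebounds of size* $\varepsilon$ if there are indices $n_1<n_1'\le n_2<\dots\le n_k<n_k'$ with $\|x_{n_i'}-x^*\|\ge\|x_{n_i}-x^*\|+\varepsilon$ for all $i$.

Let $\mathcal M$ be the set of compactly supported probability measures on $[1,\infty)$. To $\mu\in\mathcal M$ we attach the following problem. The spaces $H_1,H_2$ are two copies of $L^2(\mu)$, and
$$(Ax)(t)=\sqrt t\,x(t),\qquad B_1=0,\qquad B_2=N_{\{0\}},\qquad x_1=x_2=u=1.$$
This is the equation $Ax=0$, with $x^*=0$ and initial error $1$. If $\mu$ has finite support, then $A$ is an invertible diagonal matrix. The iterates $x_n,v_n$ are given by the polynomials
$$X_1=X_2=1,\quad V_n=X_n+\theta_n(X_n-X_{n-1}),\quad X_{n+1}=\vartheta_n+(1-\vartheta_n)(1-\gamma_nt)V_n.\tag{2.1}$$
If all $\gamma_n>0$, then $X_n(0)=V_n(0)=1$ and $\deg X_n=n-2$ for $n\ge2$. Write $\nu\sim_p\mu$ if the two measures have the same moments of orders $0,\dots,p$.

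**Definition 2.3.** A *Krylov rule* is a sequence of functions $\gamma_n:\mathcal M\to(0,\infty)$ such that, for every $n$ and $\mu$, there is $p$ with $\gamma_n(\nu)=\gamma_n(\mu)$ whenever $\nu\sim_p\mu$. It is *convergent* if $\|X_n\|_{L^2(\mu)}\to0$ for every $\mu\in\mathcal M$.

Inner products of vectors obtained from $u$ by applying $A$ and $A^*$ and taking linear combinations are combinations of moments. So the definition covers every deterministic rule that uses finitely many such inner products per step. Examples are (1.3), Barzilai–Borwein rules and terminating line searches. No continuity is required. Reading the entries of $A$, or probing it with external vectors, is not covered.

By induction, for a Krylov rule and given $\mu$ and $n$, finitely many moments determine $X_1,\dots,X_n$ and their norms.

**Lemma 2.1** ([15]). *If $s_n\ge0$ and $s_{n+1}\le(1-\vartheta_n)s_n+o(\vartheta_n)$, then $s_n\to0$.*

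**Lemma 2.2** (Gauss quadrature [16, Section 3.4]). *For every $\mu\in\mathcal M$ and $p\in\mathbb N$ there is a finitely supported $\nu\in\mathcal M$ with $\nu\sim_p\mu$.*

**Lemma 2.3.** *The resolvents $J_\lambda$ of a maximal monotone operator satisfy:*

(i) $\|x-J_\lambda x\|\le\|x-J_{\lambda'}x\|\le(\lambda'/\lambda)\|x-J_\lambda x\|$ *for* $0<\lambda\le\lambda'$;

(ii) $\langle x-J_\lambda x,\,q-J_\lambda x\rangle\le\|q-J_\lambda q\|\,(\|x-J_\lambda x\|+\|x-q\|)$.

*Proof.* Put $r=x-J_\lambda x$ and $r'=x-J_{\lambda'}x$. Monotonicity and the Cauchy–Schwarz inequality give $(\|r\|/\lambda-\|r'\|/\lambda')(\|r'\|-\|r\|)\ge0$, which implies (i). Monotonicity also gives $\langle r,J_\lambda q-J_\lambda x\rangle\le\langle q-J_\lambda q,J_\lambda q-J_\lambda x\rangle$. Add $\langle r,q-J_\lambda q\rangle$ and use nonexpansiveness to obtain (ii). □

## 3. Main Results

**Theorem 3.1.** *Fix parameters satisfying (1.4) and a convergent Krylov rule. There are indices $n_1<n_1'<n_2<n_2'<\cdots$ such that, for every $k_0$, the orbit of some finitely supported $\mu\in\mathcal M$ satisfies*
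$$\|x_{n_k}-x^*\|<4^{-k}\quad\text{and}\quad\|x_{n_k'}-x^*\|>1-4^{-k}\qquad(1\le k\le k_0).\tag{3.1}$$
*Consequently, the orbits on normalized diagonal linear systems have no uniform rate of metastability. For the rule (1.3), both conclusions hold with the systems rescaled to $\|A\|=1$.*

The idea is to add a very small amount of very high spectrum that the rule has not yet seen. Long steps then amplify the new component, while short steps let the anchor undo the progress made so far.

*Proof.* Steps 1–3 prove the following claim, in which $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$.

*Claim. Let $\mu\in\mathcal M$ have infinite support, let $\varepsilon\in(0,1)$, and let $m,p\in\mathbb N$. There is $\nu\in\mathcal M$ with infinite support and $\nu\sim_p\mu$ whose orbit satisfies $\|X_n\|_\nu>1-\varepsilon$ for some $n\ge m$.*

We may increase $m$ and $p$. Take $m\ge3$ so large that
$$\vartheta_n\le\tfrac12,\qquad\tau_n\le\varepsilon\vartheta_n/12\qquad(n\ge m).\tag{3.2}$$
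Then take $p$ so large that all $\nu\sim_p\mu$ give the same $X_1,\dots,X_m$.

By Lemma 2.1, applied with equality, there are $m=N_0<N_1<\dots<N_p=N$ such that, for $0\le i<p$,
$$s_{N_i}\le2\ \text{ and }\ s_{n+1}\le(1-\vartheta_n)s_n+\tau_n\ \ (N_i\le n<N_{i+1})\quad\Longrightarrow\quad s_{N_{i+1}}<\varepsilon.\tag{3.3}$$

**Step 1. Add high spectrum without changing the first moments.**

Let $\sigma_\Lambda$ be the uniform measure on $[\Lambda,2\Lambda]$ of total mass $\Lambda^{-p-1}$. Its moments of orders $0,\dots,p$ are $O(1/\Lambda)$. The Gram matrix of $1,t,\dots,t^p$ in $L^2(\mu)$ is invertible. Hence there is a polynomial $R_\Lambda$ of degree at most $p$, with coefficients $O(1/\Lambda)$, such that $\int t^kR_\Lambda\,d\mu=\int t^k\,d\sigma_\Lambda$ for $0\le k\le p$. For large $\Lambda$, the measure
$$\mu_\Lambda=(1-R_\Lambda)\mu+\sigma_\Lambda$$
belongs to $\mathcal M$, has infinite support, and satisfies $\mu_\Lambda\sim_p\mu$. Moreover $\mu_\Lambda\ge(1-o(1))\mu+\sigma_\Lambda$.

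Suppose the claim fails. Then the orbit of $\mu_\Lambda$ satisfies $\|X_n^\Lambda\|_{\mu_\Lambda}\le1-\varepsilon$ for $m\le n\le N$, and so
$$\|X_n^\Lambda\|_\mu\le1-\varepsilon+o(1),\qquad\int_1^2X_n^\Lambda(\Lambda s)^2\,ds\le\Lambda^{p+1}.$$
All norms on polynomials of degree at most $N$ are equivalent. The first inequality therefore bounds the coefficients of $X_n^\Lambda$. The second shows that the coefficient of $t^k$ is $O(\Lambda^{(p+1)/2-k})$, which tends to zero for $k>p$. Comparing the coefficients of $t$ in (2.1) shows that $\gamma_n^\Lambda$ is bounded for $m\le n<N$.

Let $\Lambda\to\infty$ along a sequence on which these polynomials, the stepsizes and the numbers $\theta_n^\Lambda\in[0,1]$ converge. Denote the limits by $X_n,V_n,\gamma_n,\theta_n$. They obey the recursion (2.1) with $\gamma_n\ge0$, and $X_{m-1},X_m$ are unchanged. For $m\le n\le N$,
$$\deg X_n\le p,\qquad\varepsilon\le\|X_n-1\|_\mu\le2,\qquad\theta_n\|X_n-X_{n-1}\|_\mu\le\tau_n.\tag{3.4}$$

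**Step 2. Show that fewer than $p$ limiting stepsizes are positive.**

We must exclude that inertia cancels a leading term. Let $c_n$ and $c_n'$ be the leading coefficients of $X_n$ and $V_n$. We prove by induction that
$$\deg V_n=\deg X_n\ge1,\qquad c_n'/c_n\ge1-\vartheta_n\qquad(m\le n\le N).\tag{3.5}$$
This holds whenever $\deg X_n>\deg X_{n-1}$, because then $c_n'=(1+\theta_n)c_n$. In particular it holds for $n=m$.

Assume (3.5) for some $n<N$. If $\gamma_n>0$, then $\deg X_{n+1}=\deg X_n+1$, so (3.5) holds for $n+1$.

If $\gamma_n=0$, then $\deg X_{n+1}=\deg X_n$ and $c_{n+1}/c_n\ge(1-\vartheta_n)^2$. Since $\vartheta_n\le1/2$, this gives $c_n/c_{n+1}-1\le6\vartheta_n$. Also, by (3.2) and (3.4),
$$\|X_{n+1}-X_n\|_\mu\ge\vartheta_n\|1-X_n\|_\mu-\tau_n\ge\varepsilon\vartheta_n/2.$$
Hence $6\vartheta_n\theta_{n+1}\le12\tau_{n+1}/\varepsilon\le\vartheta_{n+1}$. The coefficient of $V_{n+1}$ in degree $\deg X_{n+1}$, divided by $c_{n+1}$, is therefore
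$$1-\theta_{n+1}(c_n/c_{n+1}-1)\ge1-\vartheta_{n+1}.$$
This proves (3.5).

Thus the degree of $X_n$ never falls, and it rises at every positive stepsize. By (3.4), fewer than $p$ of $\gamma_m,\dots,\gamma_{N-1}$ are positive.

**Step 3. Prove the claim.**

By Step 2, all stepsizes vanish on one of the $p$ blocks $[N_i,N_{i+1})$. On that block, $s_n=\|X_n-1\|_\mu$ satisfies the hypotheses of (3.3). So $s_{N_{i+1}}<\varepsilon$, contrary to (3.4).

**Step 4. Iterate.**

Let $\mu_1$ be uniform on $[1,2]$, and put $n_0'=2$. Given $\mu_k$ and $n_{k-1}'$, convergence provides $n_k>n_{k-1}'$ at which the error for $\mu_k$ is below $4^{-k}$. Choose $p_k\ge k$ so that the moments up to order $p_k$ determine the orbit and its norms through time $n_k$. The claim gives $\mu_{k+1}\sim_{p_k}\mu_k$ and $n_k'>n_k$ at which the error for $\mu_{k+1}$ exceeds $1-4^{-k}$.

The measure $\mu_{k_0+1}$ satisfies (3.1). Finitely many moments determine these inequalities, so Lemma 2.2 gives a finitely supported measure that also satisfies them.

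Define $F(n)=n_k'$, where $k$ is least with $n_k\ge n$. An orbit satisfying (3.1) has $\operatorname{osc}[n,F(n)]>1/2$ for every $n\le n_{k_0}$. Since $k_0$ is arbitrary, no value $\Phi(1/2,F)$ works for all these orbits.

Finally, (1.3) is a Krylov rule. For $v_n\ne0$ it gives
$$\|y_n\|^2=\|v_n\|^2-\xi_n(2-\xi_n)\frac{\|Av_n\|^4}{\|A^*Av_n\|^2}\le\Big(1-\frac{a(2-b)}{\|A\|^2}\Big)\|v_n\|^2,$$
so it is convergent. Its orbit does not change when $A$ is replaced by $A/\|A\|$. □

**Remark 3.1.** On the same systems, (1.1) with $\gamma\le1/\|A\|^2$ and nonincreasing $\vartheta_n$ has a nonincreasing error. Indeed, $\vartheta+(1-\vartheta)(1-\gamma t)X$ is nondecreasing in both $\vartheta$ and $X$ on $[0,1]$. By induction, $0\le X_{n+1}\le X_n$ on the support of $\mu$.

**Remark 3.2.** Although (1.3) never uses $\|A\|$, boundedness of $A$ cannot be dropped from [9, Theorem 3.1]. Each moment of $\mu_k$ is eventually constant in $k$. By tightness and uniform integrability, some probability measure $\mu_\infty$ on $[1,\infty)$ has these limiting moments. Multiplication by $\sqrt t$ on $L^2(\mu_\infty)$ is self-adjoint with bounded inverse, and all iterates are defined because they are polynomials. Under (1.3), $\|X_n\|$ depends only on moments of order at most $2n$. So (3.1) holds for every $k$, and the orbit does not converge in norm.

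We next show that a cap restores a rate. The cap may grow arbitrarily fast, and the algorithm still needs no estimate of $\|A\|$.

**Theorem 3.2.** *Fix parameters satisfying (1.4) and numbers $\bar\gamma_n\in[1,\infty)$. In (1.2), let $\gamma_n$ be the minimum of $\bar\gamma_n$ and the value (1.3). For every $L\ge1$, the orbits of all normalized split null point problems with $\|A\|\le L$ converge strongly to $x^*$ and have a uniform rate of metastability.*

The capped rule is a convergent Krylov rule. By Theorem 3.1, the dependence of the rate on $L$ cannot be removed.

*Proof.* Below, $K$ denotes constants depending only on $a$, $b$ and an upper bound $T$ for $\tau_n/\vartheta_n$.

**Step 1. Derive the basic inequality.**

We have $a/L^2\le\gamma_n\le\bar\gamma_n$ and $\gamma_n\|A^*r_n\|^2\le b\|r_n\|^2$. Put $z_n=v_n-\gamma_nA^*r_n$ and $s_n=z_n-y_n$, and define
$$D_n=(2-b)\gamma_n\|r_n\|^2+\|s_n\|^2,$$
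$$E_n(q)=2\gamma_n\langle r_n,Aq-J_{\lambda_n}^{B_2}Av_n\rangle+2\langle s_n,q-y_n\rangle.$$
Expanding $\|z_n-q\|^2$ and then $\|y_n-q\|^2$ gives
$$\|y_n-q\|^2\le\|v_n-q\|^2-D_n+E_n(q).\tag{3.6}$$
Since $\|y_n-v_n\|\le\sqrt{b\gamma_n}\|r_n\|+\|s_n\|$, we also have
$$\|r_n\|+\|s_n\|+L\|y_n-v_n\|\le KL\sqrt{D_n}.\tag{3.7}$$

Both terms of $E_n(x^*)$ are nonpositive by Lemma 2.3(ii). Hence $\|y_n-x^*\|\le\|z_n-x^*\|\le\|v_n-x^*\|$. By induction, $\|x_n-x^*\|\le1+T$ and $\|v_n-x^*\|\le1+2T$ for $n\ge2$.

Let $\|q-u\|\le1$. Combine (3.6) and $\|v_n-x_n\|\le\tau_n$ with the identity
$$\|x_{n+1}-q\|^2=\vartheta_n\|u-q\|^2+(1-\vartheta_n)\|y_n-q\|^2-\vartheta_n(1-\vartheta_n)\|u-y_n\|^2.$$
This yields
$$\|x_{n+1}-q\|^2\le(1-\vartheta_n)\big(\|x_n-q\|^2+\Delta_n(q)\big)+K(\tau_n+\vartheta_n^2),\tag{3.8}$$
where
$$\Delta_n(q)=\vartheta_n\|u-q\|^2+E_n(q)-\vartheta_n\|u-y_n\|^2-D_n.$$

**Step 2. Construct the rate.**

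With $\lambda=\inf\lambda_n$, put $\rho(q)=\|q-J_\lambda^{B_1}q\|+\|(I-J_\lambda^{B_2})Aq\|$. Lemma 2.3, (3.7) and the bounds of Step 1 give
$$\rho(y_n)\le KL\sqrt{D_n},\qquad E_n(q)\le K_n\rho(q)\quad\text{if }\|q-u\|\le1,$$
where $K_n=KL\bar\gamma_n\lambda_n/\lambda$.

Fix $\varepsilon\in(0,1)$ and $F$, and set $\delta_0=1$. Given $\delta_k$, choose in turn:

- $m_k\ge2$ such that $\vartheta_n\le\delta_k^2/(KL)^2$ and $K(\tau_n+\vartheta_n^2)\le\varepsilon\vartheta_n$ for all $n\ge m_k$;
- $n_k>m_k$ such that $(3+T)^2\prod_{n=m_k}^{n_k-1}(1-\vartheta_n)\le\varepsilon$;
- $\delta_{k+1}\in(0,\delta_k]$ such that $K_n\delta_{k+1}\le\varepsilon\vartheta_n$ for $2\le n\le F(n_k)$.

These choices do not depend on the problem.

For a given problem, the numbers $d_k=\inf\{\|u-q\|^2:\rho(q)\le\delta_k\}$ are nondecreasing and lie in $[0,1]$. Thus $d_{k+1}\le d_k+\varepsilon$ for some $k\le1/\varepsilon$. Choose $q$ with $\rho(q)\le\delta_{k+1}$ and $\|u-q\|^2\le\min\{1,d_k+2\varepsilon\}$; if the minimum is $1$, take $q=x^*$.

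For $n\ge m_k$ we have $\vartheta_n\|u-y_n\|^2+D_n\ge\vartheta_nd_k$. The first term suffices if $\rho(y_n)\le\delta_k$, and the second suffices otherwise. Therefore (3.8) gives
$$\|x_{n+1}-q\|^2\le(1-\vartheta_n)\|x_n-q\|^2+4\varepsilon\vartheta_n\qquad(m_k\le n\le F(n_k)).$$
It follows that $\|x_n-q\|^2\le5\varepsilon$ on $[n_k,F(n_k)]$. So $\Phi(\sqrt{20\varepsilon},F)=\max_{k\le1/\varepsilon}n_k$ defines a uniform rate.

**Step 3. Identify the limit.**

Each orbit is Cauchy by Step 2, so $x_n$, $v_n$ and $y_n$ tend to a common point $\bar x$. By (3.6) with $q=x^*$, we have $D_n\to0$. Hence $\rho(\bar x)=0$, that is, $\bar x\in\Gamma$. If $\bar x\ne x^*$, then $\|u-\bar x\|>\|u-x^*\|$, so eventually $\Delta_n(x^*)\le0$. Then (3.8) and Lemma 2.1 give $x_n\to x^*$, a contradiction. □

## 4. Applications

Take $B_1=N_C$ and $B_2=N_Q$. The resolvents become $P_C$ and $P_Q$, and $\Gamma=C\cap A^{-1}(Q)$. This is the split feasibility problem of [9, Theorem 4.1]. It is also the split minimization problem of [9, Theorem 4.2] for indicator functions. In this section we assume
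$$\vartheta_n=\frac1{n+3},\qquad\tau_n\le\frac1{(n+3)^2},\tag{4.1}$$
which covers the parameters of [9, Example 5.1].

A *planar problem* is one with
$$H_1=\mathbb R^2,\quad H_2=\mathbb R^3,\quad A(s,t)=(s,t,0),\quad C=\mathbb R\times\{0\},\quad u=(1,0),\quad x^*=0,$$
and $Q$ compact and convex. Here $A$ is an isometry. We identify $C$ with $\mathbb R$.

**Theorem 4.1.** *Assume (1.4) and (4.1), and let $\{G_j\}$ be any sequence of positive integers. There are a planar problem and initial points $x_1,x_2\in[0,1]$ for which the orbit of (1.2)–(1.3) has $G_j$ rebounds of size $8^{-j}$ for every sufficiently large $j$.*

For $G_j=8^{j^2}$, this convergent orbit has infinite $p$-variation for every finite $p$. The proof uses two lemmas. The first turns the residual into a direction that enlarges the denominator of (1.3) but is erased by $P_C$.

**Lemma 4.1.** *Let $\phi\in C^1[0,1]$ satisfy $\phi(0)=0$ and $\phi>0$ on $(0,1]$, with $\sqrt\phi$ convex. Let $w:[0,1]\to\mathbb R$ be such that $(\phi',w)$ is $B$-Lipschitz and bounded in norm by $B$. There is a planar problem for which, whenever $v_n=t\in(0,1]$, the rule (1.3) gives*
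$$\gamma_n=\frac{4B^2\xi_n}{\phi'(t)^2+w(t)^2},\qquad y_n=t-\frac{\xi_n\phi(t)\phi'(t)}{\phi'(t)^2+w(t)^2}.\tag{4.2}$$

*Proof.* Dividing $\phi$ and $w$ by $2B$, we may assume $B=1/2$. The unit vector $\nu=(\phi',w,\sqrt{1-\phi'^2-w^2})$ is then $1$-Lipschitz in $t$. Put $P(t)=(t,0,0)-\phi(t)\nu(t)$, and let $Q$ be the convex hull of $P([0,1])$.

Let $\psi=\sqrt\phi$, $t\in(0,1]$ and $s\in[0,1]$. Then
$$\phi(s)-\phi(t)-\phi'(t)(s-t)\ge(\psi(s)-\psi(t))^2\ge\phi(s)(s-t)^2.$$
The first inequality follows from the tangent inequality for $\psi$ at $t$. The second holds because $\psi(t)/t$ is nondecreasing and $s,t\le1$. Since $\langle\nu(s),\nu(t)\rangle\ge1-(s-t)^2$, we obtain
$$\langle\nu(t),P(s)-P(t)\rangle=\phi(t)+\phi'(t)(s-t)-\phi(s)\langle\nu(s),\nu(t)\rangle\le0.$$
Hence $P_Q(t,0,0)=P(t)$ and $r_n=\phi(t)\nu(t)$, which gives (4.2). The interval $\Gamma$ contains $0$ and misses $(0,1]$, so $x^*=0$. □

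The second lemma perturbs a slowly moving sequence so that the points $v_n$ are well separated. Put $\eta=a/25$ and $\kappa=\eta/12$.

**Lemma 4.2.** *Suppose $\vartheta_n\le e_n\le1-\eta$ and $|e_{n+1}-e_n|\le\kappa\vartheta_n$ for all $n\ge1$. There are $x_n\in[e_n,e_n+\kappa\vartheta_n]$ with the following property. Define $v_n$ as in (1.2), and $h_n$ by $x_{n+1}=\vartheta_n+(1-\vartheta_n)(v_n-h_n)$. Then, for $n\ge2$, we have $v_n\in(0,1)$ and*
$$|v_n-e_n|\le4\kappa\vartheta_n,\qquad\kappa\vartheta_n\le h_n\le2\vartheta_n(1-e_n),\qquad|v_n-v_k|\ge\frac{\kappa\vartheta_n}{2n}\quad(2\le k<n).$$

*Proof.* Set $x_1=e_1$ and proceed inductively. For fixed $x_{n-1}$, the inertial term is a continuous nondecreasing function of $x_n$. So $v_n$ ranges over an interval of length at least $\kappa\vartheta_n$, and some choice of $x_n$ achieves the separation.

We have $|x_{n+1}-x_n|\le2\kappa\vartheta_n$, and hence $|v_n-x_n|\le2\kappa\vartheta_{n-1}\le3\kappa\vartheta_n$. This gives the bound on $|v_n-e_n|$, and with it $v_n\in(0,1)$. Finally,
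$$(1-\vartheta_n)h_n=\vartheta_n(1-v_n)+v_n-x_{n+1}.$$
The right side differs from $\vartheta_n(1-e_n)$ by at most $6\kappa\vartheta_n\le\frac12\vartheta_n(1-e_n)$. As $\vartheta_n\le1/5$, the bounds on $h_n$ follow. □

The lemmas combine as follows. Let $\ell=\phi/\phi'$, so that $0<\ell(t)\le t$ on $(0,1]$. If $h_n\le a\ell(v_n)$, define
$$w_n=\phi'(v_n)\sqrt{\xi_n\ell(v_n)/h_n-1}.\tag{4.3}$$
When $w(v_n)=w_n$, formula (4.2) gives $y_n=v_n-h_n$. Thus $\{x_n\}$ is an exact orbit for as long as a Lipschitz function $w$ interpolates these values.

*Proof of Theorem 4.1.* **Step 1. Choose the target sequence.**

Put $c_j=8^{-j}$ and $\omega=1+12/a$. Choose $M_j\ge\omega^2/c_j^4$ with $M_{j+1}\ge M_j^2$, and consider the disjoint windows $W_j=[M_j^{3/2},M_j^2]$. The sum $\sum_{n\in W_j}\vartheta_n$ tends to infinity with $M_j$. So, for large enough $M_j$, there is a sequence $\{\beta_n\}$ such that:

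- $\beta_n=0$ outside the windows, and $|\beta_{n+1}-\beta_n|\le\kappa\vartheta_n/2$ for all $n$;
- on $W_j$, it stays in $[0,4c_j]$ and rises $G_j$ times from $0$ to $4c_j$.

Define
$$g(t)=\sum_{j\ge1}\frac{(t-c_j)_+^2}{M_j},\qquad\phi=g^6.$$
On $[0,1]$, the function $g$ is convex and strictly increasing, with $g(0)=0$. Its derivative is Lipschitz and at most $4/M_1\le1$. Hence $\phi$ is admissible in Lemma 4.1, and $\ell=g/(6g')\ge g/6$.

Choose $n_0$ with $\omega\vartheta_{n_0}\le g(\kappa/2)$, and put $t_n=g^{-1}(\omega\vartheta_n)\in[\vartheta_n,\kappa/2]$ for $n\ge n_0$. Concavity of $g^{-1}$ gives $0\le t_n-t_{n+1}\le\vartheta_nt_n\le\kappa\vartheta_n/2$. Set $e_n=1-\eta$ for $n\le n_0$, and
$$e_n=\max\Big\{t_n+\beta_n,\ 1-\eta-\kappa\sum_{i=n_0}^{n-1}\vartheta_i\Big\}\qquad(n\ge n_0).$$
This sequence satisfies the hypotheses of Lemma 4.2, and $e_n=t_n+\beta_n$ for large $n$. Let $x_n,v_n,h_n$ be given by that lemma.

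**Step 2. Check that $h_n\le a\ell(v_n)$.**

For $n\le n_0$ we have $v_n\ge3/4$. Thus $\ell(v_n)\ge(5/8)^2/24>2/125$, while $h_n\le2\eta/5=2a/125$.

For $n>n_0$ we have $g(v_n)\ge g(e_n)-\vartheta_n\ge12\vartheta_n/a$. Thus $a\ell(v_n)\ge2\vartheta_n\ge h_n$.

**Step 3. Interpolate.**

In this step $K$ denotes constants independent of $n$ and $k$. For $n\in W_j$, we have $g(2c_j)\ge c_j^2/M_j\ge\omega\vartheta_n$, so $t_n\le2c_j$. For large $j$, it follows that $e_n\le6c_j<c_{j-1}$ and $g(e_n)\le2/M_j\le2n^{-1/2}$. For large $n$ outside the windows, $g(e_n)=\omega\vartheta_n$. Hence $g(v_n)\le Kn^{-1/2}$ for all $n$. By (4.3),
$$0\le w_n\le Kg(v_n)^5\sqrt n\le Kg(v_n)^4.$$

For $k<n$, separation gives $g(v_n)\le K|v_n-v_k|^{1/4}$. Since $g$ is $1$-Lipschitz, $g(v_k)$ obeys a bound of the same form. Therefore $|w_n-w_k|\le K|v_n-v_k|$, and the values $w_n$ extend to a Lipschitz function on $[0,1]$. By Lemma 4.1, $\{x_n\}$ is the orbit of a planar problem.

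For large $j$ and $n\in W_j$, we have $x_n\le3c_j$ when $\beta_n=0$, and $x_n\ge4c_j$ when $\beta_n=4c_j$. These are the required rebounds. □

Under a constant cap, the loss is exactly logarithmic.

**Theorem 4.2.** *Assume (1.4) and (4.1). Let $\bar\gamma,L\ge1$, and let $\gamma_n$ be the minimum of $\bar\gamma$ and the value (1.3). There are constants $c,K>0$, depending only on $a$ and $b$, with the following properties.*

(i) *For every normalized split feasibility problem with $\|A\|\le L$, and all indices with $n_1\ge2$ and $n_{k+1}\ge2n_k$,*
$$\sum_{k\ge1}\operatorname{osc}[n_k,n_{k+1}]^2\le K\log(2\bar\gamma L^2).$$

(ii) *If $\bar\gamma L^2\ge K$, some normalized problem with $H_1=\mathbb R^2$, $H_2=\mathbb R^3$ and $\|A\|=L$ satisfies*
$$\sum_{k\ge1}\operatorname{osc}[2^k,2^{k+1}]^2\ge c\log(2\bar\gamma L^2).$$

*Proof.* (i) We use Step 1 of the proof of Theorem 3.2. Write $d(q)=\operatorname{dist}(Aq,Q)$ and $\beta=2\bar\gamma/(2-b)$. For $q\in C$, the projection inequalities give
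$$E_n(q)\le2\gamma_n\|r_n\|d(q)\le\tfrac12D_n+\beta d(q)^2.$$
By (3.7), $\frac12D_n\ge\alpha d(y_n)^2$ with $\alpha=1/(KL^2)\le1\le\beta$. The function
$$\Psi(s)=\min_{q\in C}\{\|u-q\|^2+s\,d(q)^2\}$$
is nondecreasing and takes values in $[0,1]$.

Fix $k$, and let $q$ be the minimizer for $s=2\beta n_{k+1}$. Then $\|q-u\|\le1$. For $2\le n<n_{k+1}$,
$$\Delta_n(q)\le\vartheta_n\big[\Psi(2\beta n_{k+1})-\Psi(\alpha n)\big],$$
and the right side is nonnegative. Multiply (3.8) by $n+3$ and sum. For $2\le n\le n_{k+1}$, this gives
$$(n+2)\|x_n-q\|^2\le K\log(2n)+\sum_{i=1}^n\big[\Psi(2\beta n_{k+1})-\Psi(\alpha i)\big].$$
By monotonicity of $\Psi$,
$$\operatorname{osc}[n_k,n_{k+1}]^2\le K\frac{\log(2n_k)}{n_k}+4\int_0^1\big[\Psi(2\beta n_{k+1})-\Psi(\alpha sn_k)\big]\,ds.$$
The first terms have a bounded sum because $n_k\ge2^k$.

For fixed $s$, put $j=1+\lceil\log_2(2\beta/(\alpha s))\rceil$. Then $2\beta n_{k+1}\le\alpha sn_{k+j}$, so by telescoping the integrands sum over $k$ to at most $j$. Integrating over $s\in(0,1)$ proves (i).

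(ii) Apply Lemma 4.2 to
$$e_n=1-\eta-\frac\kappa8\operatorname{dist}(\log_2n,\,2\mathbb Z),$$
and take $\phi(t)=t^2$. Then $v_n\ge3/4$ and $h_n\le4\eta/5\le a\ell(v_n)$.

Fix $N=2^J$. For $n\le N$, the values (4.3) are at most $K\sqrt N$, and the points $v_n$ are at least $1/(KN^2)$ apart. Piecewise linear interpolation gives a function $w$ for which Lemma 4.1 applies with $B\le KN^{5/2}$. By (4.2), the stepsizes (1.3) up to time $N$ are at most $KN^5$.

Replace $(A,Q)$ by $(LA,LQ)$. This preserves the uncapped orbit and divides these stepsizes by $L^2$. Choose the largest $J$ with $KN^5\le\bar\gamma L^2$, so that the cap is inactive up to time $N$. For $4\le k<J$,
$$|x_{2^{k+1}}-x_{2^k}|\ge\kappa/8-\kappa\vartheta_{2^k}\ge\kappa/16.$$
Since $J\ge\frac15\log_2(\bar\gamma L^2)-K$, assertion (ii) follows. □

## 5. Numerical Example

A single rebound can be computed by hand for a $2\times2$ system.

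**Example 5.1.** Take $\vartheta_n=1/(n+3)$, $\xi_n=1$ and $\tau_n=0$, and fix $m\ge3$. Apply (1.2)–(1.3) to $Ax=0$, where
$$A=\operatorname{diag}(1,\sqrt\Lambda),\qquad x_1=x_2=u=(1,\Lambda^{7/4-m}).$$
Write $x_n=(p_n,q_n)$. Then
$$\gamma_n=\frac{p_n^2+\Lambda q_n^2}{p_n^2+\Lambda^2q_n^2},\qquad1-\gamma_n\Lambda=\frac{(1-\Lambda)p_n^2}{p_n^2+\Lambda^2q_n^2}.$$
Let $\Lambda\to\infty$ with $n$ fixed, and argue by induction on $n$.

For $2\le n<m$, the order of $|q_n|$ is $\Lambda^{n-m-1/4}$. Thus $\gamma_n\to1$ and $p_{n+1}\to\vartheta_n$.

At $n=m$, the order of $|q_n|$ is $\Lambda^{-1/4}$. From then on $|q_{n+1}|$ has the order of $1/(\Lambda|q_n|)$, so the orders alternate between $\Lambda^{-1/4}$ and $\Lambda^{-3/4}$. In both cases $\gamma_n\to0$. Consequently,
$$\lim_{\Lambda\to\infty}\|x_n\|=\begin{cases}\dfrac1{n+2},&3\le n\le m,\\[2mm]1-\dfrac{m+1}{n+2},&n\ge m.\end{cases}$$

**Table 1.** Exact limiting errors for $m=18$.

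| $n$ | 2 | 3 | 8 | 18 | 36 | 188 | 1898 |
|---|---|---|---|---|---|---|---|
| error | 1 | 0.2 | 0.1 | 0.05 | 0.5 | 0.9 | 0.99 |

The second coordinate contributes nothing to the limiting error, but it controls the stepsize from time $18$ on. For each fixed $\Lambda$, the orbit still converges to $0$.
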